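# Predict, Fortify, then Optimize

Claude

*Autonomous unpublished manuscript*

## Finite-sample stochastic dominance over least squares for all linear rewards, under Gaussian side information with known covariance

Robust satisficing has been reported to earn more than predict-then-optimize while taking less risk. We ask whether such an improvement can be guaranteed. We study rewards that are linear in $M$ unknown regression coefficients, estimated from $S$ samples whose side information is Gaussian with known covariance. Applying estimation fortification to the prediction, before optimizing, gives an explicit ridge estimator that does not depend on the decision problem. We prove that if $M\ge4$ and $S\ge M+2$, the true reward of the resulting decision first-order stochastically dominates that of least squares predict-then-optimize. This holds for every compact feasible set, every coefficient vector and every distribution of errors independent of the side information. Unless the errors vanish, every target strictly between the worst and best rewards is attained with strictly higher probability. The dimension threshold is sharp: for $M\le3$, $S\ge M+5$ and Gaussian errors, no method uniformly improves the expected reward on any such problem. The guarantee is also impossible when the covariance is entirely unknown.

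*Key words*: robust satisficing, predict-then-optimize, stochastic dominance, ridge regression, admissibility

---

## 1. Introduction

The predict-then-optimize approach fits a regression and then acts as though the fitted coefficients were correct. Its competitors include decision-focused training (Elmachtoub and Grigas 2022) and robust satisficing (Long et al. 2023). Sim et al. (2023) add a *fortification* step, which gives up some estimated reward to reduce sensitivity to the coefficients. In their wine investment study, this raises the expected return and lowers its risk. Their theory bounds the shortfall from a target, but does not show that the target is met more often than under predict-then-optimize.

There are good reasons to doubt that this could always happen. For a linear objective over a compact set, with Gaussian observations of the objective vector, Basu et al. (2021) prove that the plug-in decision is admissible in every dimension. That is, no method has at least its expected reward at all parameter values and more at some. For smooth problems, Lam (2021) rules out first-order asymptotic improvements from regularization and distributional robustness, in the sense of stochastic dominance. Elmachtoub et al. (2023) show that in well-specified models it is the plug-in decision that asymptotically dominates its integrated competitor.

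The positive results closest to ours are asymptotic. Gotoh et al. (2021) and Albert et al. (2025) obtain expected gains of order $S^{-2}$ for smooth objectives, with corrections that depend on the objective. Lam and Wang (2026) obtain first-order gains from correctly specified auxiliary information. Gupta and Kallus (2022) gain by pooling many problems.

We show that for linear rewards and Gaussian side information of known covariance, a much stronger comparison holds. With $M\ge4$ coefficients and $S\ge M+2$ samples, **one estimator stochastically dominates least squares on all such decision problems at once**. The result is exact in finite samples. The feasible set may be polyhedral, discrete or nonconvex. The errors must be independent of the side information, but they may be mutually dependent and need have no moments. Probabilities are taken over the whole training set, including its side information, as in the confidence bounds of Sim et al. (2023). This is why there is no conflict with Basu et al. (2021), whose setting corresponds to a fixed design.

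Classical shrinkage theory does not give this result. Baranchik (1973) improves on least squares under quadratic loss in random-design regression, and Hwang (1985) obtains stochastically smaller estimation errors under Student distributions. Such estimators rescale the estimate, and a positive rescaling leaves a linear decision unchanged. We need to improve its *direction*. The closest conceptual precedent is the ancillarity paradox of Brown (1990), in which a known covariate distribution makes a conditionally admissible estimator inadmissible.

Our estimator lies on the ridge path of Hoerl and Kennard (1970). We integrate the change in performance along that path, in the spirit of Kubokawa (1994). We remove the dependence on the error distribution by using the residuals, an idea found in Cellier et al. (1989). The main new step is an exact formula for the rate at which the path carries probability toward the true direction.

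**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\boldsymbol I$ for the identity matrix and $\nu=S-M$. We denote by $W_k(n)$ the law of $\boldsymbol G^\top\boldsymbol G$, where $\boldsymbol G$ is an $n\times k$ matrix of independent standard normal variables.

## 2. Linear decision model with prediction

The data are a matrix $\boldsymbol U\in\mathbb R^{S\times M}$, whose rows record side information, and outcomes
$$\boldsymbol v=\boldsymbol U\boldsymbol w^\star+\boldsymbol\epsilon\in\mathbb R^S .$$
Both $\boldsymbol w^\star\in\mathbb R^M$ and the distribution of $\boldsymbol\epsilon$ are unknown.

**Assumption 1.** *The rows of $\boldsymbol U$ are independent $N(\boldsymbol0,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\Sigma$ known and positive definite. The vector $\boldsymbol\epsilon$ is independent of $\boldsymbol U$.*

For example, $\boldsymbol\Sigma$ is known when the side information comes from a randomized experiment. After a linear change of coordinates, we take $\boldsymbol\Sigma=\boldsymbol I$.

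A decision $\boldsymbol x\in\mathcal X$ has true reward
$$Z(\boldsymbol x)=\boldsymbol w^{\star\top}\boldsymbol\phi(\boldsymbol x),$$
where $\boldsymbol\phi$ is known and $\Phi=\boldsymbol\phi(\mathcal X)\subset\mathbb R^M$ is nonempty and compact. If item $n$ has side information $\boldsymbol u_n$ and expected value $\boldsymbol w^{\star\top}\boldsymbol u_n$, then $\boldsymbol\phi(\boldsymbol x)=\sum_nx_n\boldsymbol u_n$ describes portfolio, knapsack, matching and routing problems. The decision may also be the side information itself, as in product design.

**Predict-then-optimize model**

Given an estimate $\boldsymbol y$, let $\boldsymbol x(\boldsymbol y)$ maximize $\boldsymbol y^\top\boldsymbol\phi(\boldsymbol x)$ over $\mathcal X$. Ties are broken by a fixed measurable rule that depends only on the direction of $\boldsymbol y$. Put
$$\boldsymbol A=\boldsymbol U^\top\boldsymbol U,\qquad \ell(\boldsymbol w)=\|\boldsymbol v-\boldsymbol U\boldsymbol w\|^2,\qquad \hat{\boldsymbol w}=\boldsymbol A^{-1}\boldsymbol U^\top\boldsymbol v,\qquad R=\ell(\hat{\boldsymbol w}).$$
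The predict-then-optimize decision is $\boldsymbol x^{\rm PO}=\boldsymbol x(\hat{\boldsymbol w})$.

## 3. Fortified prediction model

Only the direction of the estimate affects the decision. We therefore apply the fortification principle of Sim et al. (2023) to the choice of a direction. For a guarding target $\underline\tau\le\|\hat{\boldsymbol w}\|$, consider
$$\begin{aligned}\min\ &\theta\\ \text{s.t. }&\underline\tau-\boldsymbol w^\top\boldsymbol d\le\theta\,\|\boldsymbol U(\boldsymbol w-\hat{\boldsymbol w})\|\qquad\forall\boldsymbol w\in\mathbb R^M,\\ &\|\boldsymbol d\|=1,\ \theta\ge0.\end{aligned}\tag{1}$$
The right-hand side uses a Euclidean version of their prediction-based estimation distance. Although Problem (1) is nonconvex, ridge regression traces out solutions to it. Define
$$\boldsymbol w_\lambda=(\boldsymbol A+\lambda\boldsymbol I)^{-1}\boldsymbol U^\top\boldsymbol v,\qquad \boldsymbol d_\lambda=\boldsymbol w_\lambda/\|\boldsymbol w_\lambda\|.$$
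In the original coordinates, the ridge penalty is $\lambda\boldsymbol w^\top\boldsymbol\Sigma\boldsymbol w$.

**Proposition 1.** *If $\hat{\boldsymbol w}\ne\boldsymbol0$ and $\lambda\ge0$, then $\boldsymbol d_\lambda$ solves Problem (1) with $\underline\tau=\hat{\boldsymbol w}^\top\boldsymbol d_\lambda$.*

**Setting the guarding target**

For $M\ge4$, define
$$\delta=\frac{M-3}{4S},\qquad\bar\lambda=\frac S{28},\qquad \zeta(\lambda)=\lambda\|\boldsymbol w_\lambda\|^2+\frac{\ell(\boldsymbol w_\lambda)-R}{4\delta}.$$
Let $\alpha_i$ be the eigenvalues of $\boldsymbol A$ and $\hat w_i$ the coordinates of $\hat{\boldsymbol w}$ in an eigenbasis. Then
$$\zeta(\lambda)=\sum_i\alpha_i\hat w_i^2\left[\frac{\lambda}{\alpha_i+\lambda}+\Big(\frac1{4\delta}-1\Big)\Big(\frac{\lambda}{\alpha_i+\lambda}\Big)^2\right].$$
Since $\delta<1/4$, the function $\zeta$ increases strictly from zero whenever $\hat{\boldsymbol w}\neq\boldsymbol0$. The procedure has three steps.

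1. **Predict.** Compute $\hat{\boldsymbol w}$ and $R$.
2. **Fortify.** Find the largest $\hat\lambda\in[0,\bar\lambda]$ with $\zeta(\hat\lambda)\le\delta R$, for example by bisection.
3. **Optimize.** Return $\boldsymbol x^{\rm F}=\boldsymbol x(\boldsymbol w_{\hat\lambda})$.

There is no cross-validation, and the first two steps do not involve $\mathcal X$.

**Dominance at every target**

**Theorem 1.** *Suppose Assumption 1 holds, $M\ge4$ and $S\ge M+2$. For every $\boldsymbol w^\star$, every distribution of $\boldsymbol\epsilon$, every compact $\Phi$ and every target $\tau$,*
$$\mathbb P\big[Z(\boldsymbol x^{\rm F})\ge\tau\big]\ \ge\ \mathbb P\big[Z(\boldsymbol x^{\rm PO})\ge\tau\big].\tag{2}$$
*The inequality is strict if $\mathbb P[\boldsymbol\epsilon\ne\boldsymbol0]>0$ and $\min_{\mathcal X}Z<\tau<\max_{\mathcal X}Z$.*

Thus, for any nonconstant $Z$ and nonvanishing errors, fortification strictly raises the expected reward. It also weakly improves every quantile of the true reward, every expected shortfall below a target and the expectation of every increasing utility. The theorem follows from a statement about regression alone.

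**Theorem 2.** *Suppose Assumption 1 holds, $M\ge4$, $S\ge M+2$, $\boldsymbol w^\star\neq\boldsymbol0$ and $\mathbb P[\boldsymbol\epsilon\ne\boldsymbol0]>0$. For every $\alpha\in(0,\pi)$,*
$$\mathbb P\big[\angle(\boldsymbol w_{\hat\lambda},\boldsymbol w^\star)\le\alpha\big]>\mathbb P\big[\angle(\hat{\boldsymbol w},\boldsymbol w^\star)\le\alpha\big].$$
*The same holds with "$<\alpha$" in both events.*

**Limited data and other distributions**

The gain persists when the sample size is proportional to the dimension.

**Proposition 2.** *Under Assumption 1, let $S\to\infty$ with $M/S\to\gamma\in(0,1)$, with $\|\boldsymbol w^\star\|>0$ fixed and with $\|\boldsymbol\epsilon\|^2/S\to\sigma^2>0$ in probability. The two angles in Theorem 2 converge in probability to constants, and the fortified limit is strictly smaller. In particular, when $\Phi$ is the unit ball, $Z(\boldsymbol x^{\rm F})-Z(\boldsymbol x^{\rm PO})$ converges to a positive constant.*

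Dominance is also possible beyond Gaussian side information, although the following construction gives a gain that may be exponentially small in $S$.

**Corollary 1.** *Let $M\ge4$ and $S\ge M+2$. Suppose the rows of $\boldsymbol U$ are independent with a common known density that is bounded below by a positive multiple of a centered nondegenerate Gaussian density, and $\boldsymbol\epsilon$ is independent of $\boldsymbol U$. Then a randomized estimator, not depending on $\Phi$, satisfies the conclusions of Theorem 1.*

## 4. Limits of fortification

A *rule* is any measurable, possibly randomized, map from data to decisions. It may depend on the decision problem.

**Theorem 3.** *Let $\boldsymbol\epsilon\sim N(\boldsymbol0,\sigma^2\boldsymbol I)$ with $\sigma>0$.*

*(a) Suppose Assumption 1 holds, $\sigma$ is known, $M\le3$ and $S\ge M+5$. Fix any compact $\Phi$. If a rule has expected reward at least that of $\boldsymbol x^{\rm PO}$ for all $\boldsymbol w^\star$, then equality holds for all $\boldsymbol w^\star$.*

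*(b) Suppose Assumption 1 holds except that $\boldsymbol\Sigma$ is unknown, and $\sigma$ is also unknown. Let $S\ge M+1$ and $\Phi=\{\boldsymbol0,\boldsymbol e_1\}$, where $\boldsymbol e_1$ is the first basis vector. If a rule has expected reward at least that of $\boldsymbol x^{\rm PO}$ for all $(\boldsymbol w^\star,\boldsymbol\Sigma,\sigma)$, then equality holds for all of them.*

For $S\ge M+5$ and Gaussian errors, Theorems 1 and 3(a) give a dichotomy. With at most three coefficients, predict-then-optimize can be uniformly improved on no linear problem. With four or more, it can be improved on every linear problem in which $\Phi$ has at least two points, and one estimator does so on all of them.

Part (b) identifies the source of the gain. No method built from the training data alone can satisfy Theorem 1 for all covariances. This includes robust, satisficing and decision-focused methods, however they are tuned on those data.

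## 5. Application: Wine investment problem

In the wine model of Sim et al. (2023), log prices are linear in the side information. Predict-then-optimize spends the budget on a wine maximizing $\exp(\hat{\boldsymbol w}^\top\boldsymbol u_n)/c_n$, where $c_n$ is its cost. Three observations bring this problem within Section 2.

- **Intercept.** Multiply the data by an $(S-1)\times S$ matrix with orthonormal rows orthogonal to the all-ones vector. This removes an unknown intercept and an unknown mean of the side information. It preserves the least squares slopes and leaves $S-1$ independent Gaussian rows.
- **Costs.** Suppose $\log c_n=k_0+\boldsymbol w_0^\top\boldsymbol u_n$ for all $n$. Such $k_0$ and $\boldsymbol w_0$ exist whenever the $\boldsymbol u_n$ are affinely independent. Replacing $\boldsymbol v$ by $\boldsymbol v-\boldsymbol U\boldsymbol w_0$ absorbs the costs into the coefficients.
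- **Exponential reward.** If future errors share a distribution with finite exponential moment, the expected revenue from wine $n$ is a fixed increasing function of $(\boldsymbol w^\star-\boldsymbol w_0)^\top\boldsymbol u_n$. Increasing functions preserve (2).

Their case study has five candidate wines, four predictors and 22 samples. Five vectors in $\mathbb R^4$ are generically affinely independent, so a problem of this size lies exactly at the dimension threshold. Under Gaussian side information of known covariance, fortifying the prediction would raise the probability of meeting every nontrivial target for expected revenue. We do not claim that the historical wine data satisfy that assumption.

## 6. Conclusion

For linear rewards, Gaussian side information of known covariance and at least four coefficients, higher reward and lower downside risk can be guaranteed together from $M+2$ samples. The order of the steps makes this possible, because a prediction fortified before optimization keeps the rotational symmetry of the data. Our results do not cover general known costs, recourse, or the multi-equation pricing model of Sim et al. (2023). These remain open.

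## A. Proof of Results

*Proof of Proposition 1.* The robust constraint in (1) holds exactly when $\hat{\boldsymbol w}^\top\boldsymbol d\ge\underline\tau$ and $\theta^2\ge\boldsymbol d^\top\boldsymbol A^{-1}\boldsymbol d$. For $\lambda=0$, only $\boldsymbol d_0$ is feasible. For $\lambda>0$, the vector $\boldsymbol w_\lambda=(\boldsymbol I+\lambda\boldsymbol A^{-1})^{-1}\hat{\boldsymbol w}$ minimizes
$$\|\boldsymbol y\|^2+\lambda\boldsymbol y^\top\boldsymbol A^{-1}\boldsymbol y-2\hat{\boldsymbol w}^\top\boldsymbol y.$$
Comparing it with $\boldsymbol y=\|\boldsymbol w_\lambda\|\boldsymbol d$ for a feasible $\boldsymbol d$ gives $\boldsymbol d^\top\boldsymbol A^{-1}\boldsymbol d\ge\boldsymbol d_\lambda^\top\boldsymbol A^{-1}\boldsymbol d_\lambda$. □

*Proof of Theorem 1, given Theorem 2.* The cases $\boldsymbol w^\star=\boldsymbol0$ and $\boldsymbol\epsilon=\boldsymbol0$ almost surely are trivial. Otherwise let $\boldsymbol e=\boldsymbol w^\star/\|\boldsymbol w^\star\|$.

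If an orthogonal matrix $\boldsymbol O$ fixes $\boldsymbol e$, then $(\boldsymbol U\boldsymbol O^\top,\boldsymbol v)$ has the same law as $(\boldsymbol U,\boldsymbol v)$. This transformation multiplies both estimates by $\boldsymbol O$. Hence each estimated direction is distributed as $\boldsymbol e\cos\alpha+\boldsymbol o\sin\alpha$, where $\alpha$ is its angle to $\boldsymbol e$ and $\boldsymbol o$ is an independent uniform unit vector in $\boldsymbol e^\perp$.

Fix $\boldsymbol o$, and let $\boldsymbol\phi_\alpha\in\Phi$ be the point selected at angle $\alpha$. For $\alpha\in(0,\pi)$, it maximizes $(\boldsymbol e\cot\alpha+\boldsymbol o)^\top\boldsymbol\phi$. Adding the optimality inequalities at two angles gives
$$(\cot\alpha-\cot\alpha')\,\boldsymbol e^\top(\boldsymbol\phi_\alpha-\boldsymbol\phi_{\alpha'})\ge0.$$
So $\boldsymbol w^{\star\top}\boldsymbol\phi_\alpha$ is nonincreasing in $\alpha$. It equals $\max Z$ at $0$ and $\min Z$ at $\pi$, and it is continuous at these endpoints because $\Phi$ is bounded.

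For $\min Z<\tau<\max Z$, the angles attaining $\tau$ therefore form an interval $[0,\alpha_0]$ or $[0,\alpha_0)$ with $0<\alpha_0<\pi$. Applying Theorem 2 and averaging over $\boldsymbol o$ gives the strict inequality. The case $\tau=\max Z$ follows by taking limits, and the other cases are immediate. □

The proof of Theorem 2 uses the following bound.

**Lemma 1.** *Let $M\ge4$, $\nu\ge2$, $\boldsymbol C\sim W_{M-2}(S-1)$ and $J=(M-3)/4$. Define*
$$P(\lambda)=\mathbb E\big[\det(\boldsymbol C+\lambda\boldsymbol I)\det(\boldsymbol C)^{-1/2}\big].$$
*Then $P(\omega\lambda)\ge\omega^JP(\lambda)$ for $0<\omega\le1$ and $0\le\lambda\le\bar\lambda$.*

*Proof.* Put $k=M-2$. Weighting the Wishart density by $\det(\boldsymbol C)^{-1/2}$ gives a multiple of the $W_k(S-2)$ density. Under that law, a principal minor of order $k-j$ has mean $(S-2)!/(\nu+j)!$. Hence $P$ is proportional to $\sum_{j=0}^kp_j\lambda^j$, where $p_j=\binom kj/(\nu+j)!$. These coefficients satisfy
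$$(j+1)(\nu+j+1)p_{j+1}=(k-j)p_j .$$
Give $j$ probabilities proportional to $p_j\lambda^j$. Its mean is $\bar j=\lambda P'(\lambda)/P(\lambda)$. The recursion and Jensen's inequality give
$$\bar j(\nu+\bar j)\le\mathbb E[j(\nu+j)]=\lambda(k-\bar j).$$
If $\bar j>J$, it follows that
$$\lambda>\frac{J}{k-J}(\nu+J)=\frac{M-3}{3M-5}\cdot\frac{S+3\nu-3}{4}\ge\frac S{28}.$$
So $\lambda P'/P\le J$ on $[0,\bar\lambda]$. Integrating this bound proves the lemma. □

*Proof of Theorem 2.* Write $\boldsymbol w=\boldsymbol w^\star$. Both estimates are functions of $(\boldsymbol A,\boldsymbol U^\top\boldsymbol v,R)$. The law of $\boldsymbol U$ is invariant under orthogonal transformations of $\mathbb R^S$. Hence, given $\boldsymbol\epsilon$, the law of this triple depends only on $\|\boldsymbol\epsilon\|$.

In Steps 1 to 4, we assume that $\boldsymbol\epsilon$ has density $F(\|\boldsymbol\epsilon\|^2)$, where $F\ge0$ is continuous with compact support. Step 5 removes this assumption. The letter $c$ denotes positive constants depending only on $M$ and $S$.

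**Step 1: Integration along the path.** Fix a nondecreasing $C^1$ function $\psi$ and let
$$\Delta=\mathbb E\psi(\boldsymbol w^\top\boldsymbol d_{\hat\lambda})-\mathbb E\psi(\boldsymbol w^\top\boldsymbol d_0).$$
Since $\zeta$ is increasing,
$$\Delta=\int_0^{\bar\lambda}\mathbb E\Big[\mathbb 1\{\zeta(\lambda)\le\delta R\}\,\psi'(\boldsymbol w^\top\boldsymbol d_\lambda)\,\boldsymbol w^\top\partial_\lambda\boldsymbol d_\lambda\Big]d\lambda,\tag{3}$$
where
$$\partial_\lambda\boldsymbol d_\lambda=-(\boldsymbol I-\boldsymbol d_\lambda\boldsymbol d_\lambda^\top)(\boldsymbol A+\lambda\boldsymbol I)^{-1}\boldsymbol d_\lambda.$$
The integral converges absolutely, because $\|\partial_\lambda\boldsymbol d_\lambda\|\le\operatorname{tr}\boldsymbol A^{-1}$ and $\mathbb E\operatorname{tr}\boldsymbol A^{-1}=M/(\nu-1)$.

Decompose $\boldsymbol\epsilon$ along the column space of $\boldsymbol U$ and its complement. Given $\boldsymbol A$, the density of $(\boldsymbol w_\lambda,R)$ at $(\boldsymbol y,R)$ is then
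$$c\,\frac{\det(\boldsymbol A+\lambda\boldsymbol I)}{\det(\boldsymbol A)^{1/2}}\,R^{\nu/2-1}F\Big(R+\big\|\boldsymbol A^{1/2}(\boldsymbol y-\boldsymbol w)+\lambda\boldsymbol A^{-1/2}\boldsymbol y\big\|^2\Big).\tag{4}$$
Use polar coordinates $\boldsymbol y=r\boldsymbol d$. For $\boldsymbol d$ not parallel to $\boldsymbol w$, write
$$\boldsymbol w=\rho\boldsymbol d+\beta\boldsymbol n,\qquad \rho=\boldsymbol w^\top\boldsymbol d,\qquad\beta=\sqrt{\|\boldsymbol w\|^2-\rho^2},\qquad t=r-\rho,$$
where $\boldsymbol n$ is a unit vector orthogonal to $\boldsymbol d$. Then $\boldsymbol y-\boldsymbol w=t\boldsymbol d-\beta\boldsymbol n$, and the last factor in (3) is $-\beta\,\boldsymbol n^\top(\boldsymbol A+\lambda\boldsymbol I)^{-1}\boldsymbol d$.

**Step 2: Averaging over the side information.** Fix $\boldsymbol d$ and choose an orthonormal basis with first vector $\boldsymbol n$ and last vector $\boldsymbol d$. Bartlett's decomposition (Muirhead 1982, Theorem 3.2.14) gives $\boldsymbol A=\boldsymbol L\boldsymbol L^\top$ with
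$$\boldsymbol L=\begin{pmatrix}s&\boldsymbol0^\top&0\\ \boldsymbol h&\boldsymbol T&\boldsymbol0\\ \xi_1&\boldsymbol\xi_2^\top&\sqrt\kappa\end{pmatrix}.$$
The blocks are independent. Here $s>0$, $s^2\sim\chi^2_S$, $\kappa\sim\chi^2_{\nu+1}$ and $\boldsymbol C=\boldsymbol T\boldsymbol T^\top\sim W_{M-2}(S-1)$. The entries of $\boldsymbol h$, $\xi_1$ and $\boldsymbol\xi_2$ are independent standard normal variables. Define
$$a=\frac{\lambda r}{\kappa},\qquad\eta=ar+\frac{a^2}{4\delta},\qquad Q_t=(t\xi_1-\beta s)^2+t^2\|\boldsymbol\xi_2\|^2.$$

Since $\boldsymbol d^\top\boldsymbol A^{-1}\boldsymbol d=1/\kappa$, the squared norm in (4) equals
$$Q_t+\kappa t^2+2\lambda rt+\lambda^2r^2/\kappa=Q_t+\kappa(t+a)^2.$$
Also $\ell(\boldsymbol w_\lambda)-R=\lambda^2r^2/\kappa$, so $\zeta(\lambda)=\kappa\eta$.

Cramer's rule, followed by subtracting $\boldsymbol h/s$ times the first row from the other rows, gives
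$$\begin{aligned}-\det(\boldsymbol A+\lambda\boldsymbol I)\,\boldsymbol n^\top(\boldsymbol A+\lambda\boldsymbol I)^{-1}\boldsymbol d
&=\det\begin{pmatrix}s\xi_1&s\boldsymbol h^\top\\ \xi_1\boldsymbol h+\boldsymbol T\boldsymbol\xi_2&\boldsymbol h\boldsymbol h^\top+\boldsymbol C+\lambda\boldsymbol I\end{pmatrix}\\
&=s\det(\boldsymbol C+\lambda\boldsymbol I)\big(\xi_1-\boldsymbol h^\top(\boldsymbol C+\lambda\boldsymbol I)^{-1}\boldsymbol T\boldsymbol\xi_2\big).\end{aligned}$$
The vector $\boldsymbol h$ appears nowhere else in the integrand, so its term averages to zero. As $\det\boldsymbol A=s^2\kappa\det\boldsymbol C$, averaging over $\boldsymbol C$ produces $P(\lambda)$. We obtain
$$\Delta=c\int_{\|\boldsymbol d\|=1}\psi'(\rho)\,\beta\int_0^\infty I(\rho,r)\,dr\,d\boldsymbol d,\tag{5}$$
where
$$I(\rho,r)=r^{M-1}\int_0^{\bar\lambda}\!P(\lambda)\int_0^\infty\!\kappa^{\nu/2-1}e^{-\kappa/2}\int_{\kappa\eta/\delta}^\infty\! R^{\nu/2-1}\,\mathbb E\big[\xi_1F\big(R+\kappa(t+a)^2+Q_t\big)\big]\,dR\,d\kappa\,d\lambda .$$

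**Step 3: The sign of the integrand.** Let
$$\bar F(z)=\int_z^\infty F,\qquad \Omega_t(z)=\mathbb E\big[\xi_1\bar F(z+Q_t)\big].$$
Replacing $\xi_1$ by $-\xi_1$ shows that $\Omega_{-t}=-\Omega_t$. For $t>0$, the value of $Q_t$ at $|\xi_1|$ is at most its value at $-|\xi_1|$. Since $\bar F$ is nonincreasing, $\Omega_t\ge0$ for $t>0$.

Integration by parts gives, for $R_0>0$,
$$\int_{R_0}^\infty R^{\nu/2-1}F(R+z)\,dR=R_0^{\nu/2-1}\int_{[1,\infty)}\bar F(qR_0+z)\,\mu(dq).$$
Here $\mu$ is a unit mass at $1$ plus the density $(\nu/2-1)q^{\nu/2-2}$. It is nonnegative because $\nu\ge2$.

Apply this identity with $R_0=\kappa\eta/\delta$. Then change variables from $\lambda$ to $\eta$ at fixed $(r,\kappa)$, using
$$d\lambda=\kappa r^{-1}(r^2+\eta/\delta)^{-1/2}d\eta.$$
The result is
$$I(\rho,r)=c\int_{[1,\infty)}\int_0^\infty\eta^{\nu/2-1}H(r)\,d\eta\,\mu(dq),\tag{6}$$
$$H(r)=\frac{r^{M-2}}{\sqrt{r^2+\eta/\delta}}\int_0^{\bar\lambda r/a}P\Big(\frac{\kappa a}r\Big)\kappa^{\nu-1}e^{-\kappa/2}\,\Omega_t(\kappa g)\,d\kappa .\tag{7}$$
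In (7), $a=a(r)$ is the positive root of $ar+a^2/(4\delta)=\eta$, and $g=q\eta/\delta+(t+a)^2$. For fixed $r$ the integrand has one sign, which justifies these rearrangements. In particular, $H(r)\ge0$ for $r>\rho$ and $H(r)\le0$ for $r<\rho$.

**Step 4: Pairing losses with gains.** Fix $q\ge1$ and $\eta>0$. We claim that
$$H(\rho+t)\ge-H(\rho-t)\qquad\text{for }0<t<\rho.\tag{8}$$
Let $r_\pm=\rho\pm t$, $a_\pm=a(r_\pm)$, and
$$p=\frac{r_-}{r_+},\qquad g_\pm=\frac{q\eta}\delta+(t\pm a_\pm)^2,\qquad m=\frac{g_-}{g_+}.$$
The function $a(r)$ decreases, $ra(r)$ increases and $|a'(r)|\le2\delta$. Therefore
$$pa_-\le a_+\le a_-\le a_++2t.$$
It follows that $|t-a_-|\le t+a_+$, so $m\le1$.

For a lower bound on $m$, put $B=q\eta/\delta+t^2+a_-^2$. Then
$$a_-\rho=a_-r_-+a_-t\le a_-r_-+\frac{a_-^2}{4\delta}+\delta t^2=\eta+\delta t^2\le\delta B.$$
Hence
$$m\ge\frac{B-2ta_-}{B+2ta_-}\ge\frac{1-2\delta t/\rho}{1+2\delta t/\rho}\ge\Big(\frac{1-t/\rho}{1+t/\rho}\Big)^{2\delta}=p^{2\delta},$$
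where the last inequality uses the convexity of $\operatorname{artanh}$ on $[0,1)$.

Now substitute $\kappa=m\kappa'$ in $H(r_+)$, and compare it with $-H(r_-)$ written as an integral in $\kappa'$.

- Both integrands contain the same nonnegative factor $\Omega_t(\kappa'g_-)$.
- The argument of $P$ in $H(r_+)$ is $\omega$ times that in $H(r_-)$, where $\omega=mpa_+/a_-\in[p^{2+2\delta},1]$. The range of integration for $H(r_+)$ therefore contains that for $H(r_-)$. On the smaller range, Lemma 1 bounds the ratio of the $P$ factors below by $p^{(2+2\delta)J}$.
- The measure $\kappa^{\nu-1}e^{-\kappa/2}d\kappa$ contributes a ratio of at least $m^\nu\ge p^{2\delta\nu}$.
- The factors outside the integrals have ratio at least $p^{-(M-3)}$.

The product of these ratios is at least
$$p^{\,2J+2\delta(\nu+J)-(M-3)}.$$
We have $2J=(M-3)/2$ and $2\delta(\nu+J)\le2\delta S=(M-3)/2$. The exponent is thus nonpositive, which proves (8).

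Every negative contribution to (5) is therefore offset by one from $r\in(\rho,2\rho)$. Keeping only $r>2\|\boldsymbol w\|$ yields
$$\Delta\ge c\int_{\|\boldsymbol d\|=1}\psi'(\rho)\,\beta\int_{2\|\boldsymbol w\|}^\infty I(\rho,r)\,dr\,d\boldsymbol d,\tag{9}$$
with a nonnegative integrand.

**Step 5: Arbitrary errors and strictness.** Fix $z_0>0$. Take densities $F$ as above with supports shrinking to $\{z_0\}$. Both estimated directions are continuous in the data wherever $\boldsymbol A$ is invertible and $\boldsymbol U^\top\boldsymbol v\ne\boldsymbol0$, which holds almost surely. So $\Delta$ converges to its value under $\|\boldsymbol\epsilon\|^2=z_0$.

Meanwhile, $\bar F(z)$ converges boundedly, for $z\neq z_0$, to a positive multiple of $\mathbb 1\{z<z_0\}$. For $t>0$, the variable $Q_t$ has no atoms. Hence $\Omega_t(z)$ converges to a positive multiple of
$$\mathbb E\big[\xi_1\mathbb 1\{z+Q_t<z_0\}\big].$$
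This limit is continuous in $(t,\beta,z)$ for $t>0$. It is strictly positive when $t,\beta>0$ and $z<z_0$, because with positive probability the indicator is one at $|\xi_1|$ and zero at $-|\xi_1|$.

Apply Fatou's lemma to (9), using (6) and (7). Under $\|\boldsymbol\epsilon\|^2=z_0$, this gives
$$\int\psi'(\rho)D(\rho)\,d\rho=\Delta\ge\int\psi'(\rho)\Lambda(\rho)\,d\rho,$$
where
$$D(\rho)=\mathbb P[\boldsymbol w^\top\boldsymbol d_{\hat\lambda}>\rho]-\mathbb P[\boldsymbol w^\top\boldsymbol d_0>\rho].$$
The function $\Lambda$ does not depend on $\psi$ and is strictly positive on $(-\|\boldsymbol w\|,\|\boldsymbol w\|)$. It is lower semicontinuous there, being an integral of nonnegative functions that are continuous in $\rho$.

As $\psi'$ is an arbitrary nonnegative continuous function, $D\ge\Lambda$ almost everywhere. Both one-sided limits of $D$ are then strictly positive at every point of that interval. At $\rho=\|\boldsymbol w\|\cos\alpha$, these are the two asserted inequalities, conditionally on $\|\boldsymbol\epsilon\|^2=z_0$.

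If $\boldsymbol\epsilon=\boldsymbol0$, then $R=0$, $\hat\lambda=0$ and the two estimates coincide. Averaging over $\|\boldsymbol\epsilon\|^2$ completes the proof. □

*Proof of Proposition 2.* The limits below are standard for ridge regression (compare Dobriban and Wager 2018). The spectrum of $\boldsymbol A/S$ converges to the law of Marchenko and Pastur (1967), and its extreme eigenvalues converge to $(1\pm\sqrt\gamma)^2$ (Bai and Yin 1993). Let $Y$ have this law, so that $\mathbb EY=1$ and $\mathbb EY^2=1+\gamma$. Put $b=\|\boldsymbol w^\star\|$ and $l_0=\gamma\sigma^2/b^2$.

In the singular bases of $\boldsymbol U$, the vectors $\boldsymbol w^\star$ and $\boldsymbol\epsilon$ have independent uniform directions, independent of the singular values. For $\lambda=lS$, the law of large numbers therefore gives
$$\boldsymbol w^{\star\top}\boldsymbol w_\lambda\to b^2\,\mathbb E\frac Y{Y+l},\qquad\|\boldsymbol w_\lambda\|^2\to N(l):=b^2\,\mathbb E\frac{Y(Y+l_0)}{(Y+l)^2},$$
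$$\frac{\ell(\boldsymbol w_\lambda)-R}S\to b^2l^2\,\mathbb E\frac{Y+l_0}{(Y+l)^2},\qquad\frac RS\to(1-\gamma)\sigma^2.$$
The eigenvalue bounds make these limits uniform in $l\in[0,1/28]$. The limit of $\zeta(lS)/S$ is continuous and increases strictly from zero. Hence $\hat\lambda/S$ converges to some $l^*\in(0,1/28]$ with $l^*N(l^*)\le\gamma(1-\gamma)\sigma^2/4$.

The Cauchy–Schwarz inequality gives
$$N(l)\ge b^2\Big(\mathbb E\frac Y{Y+l}\Big)^2\ge\frac{b^2}{(1+\gamma+l)^2}.$$
Therefore $l^*\le l_0(1-\gamma)(1+\gamma+1/28)^2/4<l_0$.

The logarithm of the limiting cosine has derivative
$$\mathbb E_2\frac1{Y+l}-\mathbb E_1\frac1{Y+l}$$
in $l$. Here $\mathbb E_1$ reweights the law of $Y$ by $Y/(Y+l)$, and $\mathbb E_2$ reweights it further by $(Y+l_0)/(Y+l)$. For $l<l_0$, the second weight is strictly decreasing in $Y$, so the derivative is positive. The limiting cosine is thus larger at $l^*$ than at zero. For the unit ball, the reward is $b$ times the cosine. □

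*Proof of Corollary 1.* Let the density satisfy $f\ge c_0f_0$, where $c_0>0$ and $f_0$ is the $N(\boldsymbol0,\boldsymbol\Sigma)$ density. Toss a coin whose probability of heads is the product of $c_0f_0/f$ over the rows of $\boldsymbol U$. Use the fortified estimator for $\boldsymbol\Sigma$ on heads and least squares on tails. Heads has probability $c_0^S$, and Assumption 1 holds conditionally on it. Theorem 1 applies on heads, and the decisions coincide on tails. □

*Proof of Theorem 3.* (a) We use the method of Blyth (1951). Scale so that $\sigma=1$. Let $G(\boldsymbol w)\ge0$ be the expected gain of the rule over $\boldsymbol x^{\rm PO}$. It is continuous, because $\Phi$ is bounded and the law of the data is continuous in total variation.

Take a prior density $\chi^2$, where $\chi$ is radial, Lipschitz and compactly supported. Given $\boldsymbol A$, let $f$ be the convolution of this prior with $N(\boldsymbol0,\boldsymbol A^{-1})$. The posterior mean at $\hat{\boldsymbol w}=\boldsymbol y$ is $\boldsymbol m=\boldsymbol y+\boldsymbol A^{-1}\nabla f/f$. Therefore
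$$\int G\chi^2\le\mathbb E\int f(\boldsymbol y)\Big[\max_{\boldsymbol\phi\in\Phi}\boldsymbol m^\top\boldsymbol\phi-\boldsymbol m^\top\boldsymbol\phi(\boldsymbol x(\boldsymbol y))\Big]d\boldsymbol y.$$
The joint measure of $(\boldsymbol y,\boldsymbol m)$ is orthogonally invariant. Averaging over orthogonal transformations replaces the bracket by
$$c_\Phi\Big(\|\boldsymbol m\|-\frac{\boldsymbol m^\top\boldsymbol y}{\|\boldsymbol y\|}\Big),$$
where $c_\Phi\ge0$ is the spherical mean of the support function of $\Phi$. For $M=1$ this vanishes, because the prior is symmetric and $\boldsymbol m$ has the sign of $\boldsymbol y$.

For $M\in\{2,3\}$, we use three elementary bounds:
$$\|\boldsymbol m\|-\frac{\boldsymbol m^\top\boldsymbol y}{\|\boldsymbol y\|}\le\frac{2\|\boldsymbol m-\boldsymbol y\|^2}{\|\boldsymbol y\|},\qquad\frac{\|\nabla f\|^2}f\le4\|\nabla\chi\|^2*N(\boldsymbol0,\boldsymbol A^{-1}),\qquad\mathbb E\frac1{\|\boldsymbol z+\boldsymbol\xi\|}\le\frac C{\|\boldsymbol z\|},$$
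where $\boldsymbol\xi$ is standard normal. Applying the last with $\boldsymbol z=\boldsymbol A^{1/2}\boldsymbol w$ gives
$$\int G\chi^2\le8Cc_\Phi\,\mathbb E\big[\|\boldsymbol A\|^{1/2}\|\boldsymbol A^{-1}\|^{5/2}\big]\int\frac{\|\nabla\chi(\boldsymbol w)\|^2}{\|\boldsymbol w\|}\,d\boldsymbol w.$$
Each diagonal entry of $\boldsymbol A^{-1}$ is the reciprocal of a chi-squared variable with $\nu+1\ge6$ degrees of freedom. It has all moments of order below three, so the expectation is finite by Hölder's inequality.

Let $\chi=1$ for $\|\boldsymbol w\|\le k$ and $\chi=(2-\log\|\boldsymbol w\|/\log k)_+$ otherwise. For $M\le3$, the last integral is $O(1/\log k)$. Letting $k\to\infty$ gives $G\equiv0$.

(b) This is the classical argument for unbiased tests (Lehmann and Romano 2005, Section 4.4). View the rule as a test that rejects when it selects $\boldsymbol e_1$. Its expected reward is $w_1^\star$ times its rejection probability. Dominance and continuity force this probability to equal $1/2$ whenever $w_1^\star=0$.

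The rows of $(\boldsymbol U,\boldsymbol v)$ are centered Gaussian with unrestricted covariance, so they form a full exponential family. The statistic $(\boldsymbol U^\top\boldsymbol v)_1$ has natural parameter $w_1^\star/\sigma^2$. The remaining entries $\boldsymbol V$ of the Gram matrix are complete and sufficient when $w_1^\star=0$. Hence the test has conditional size $1/2$ given $\boldsymbol V$.

The test $\hat w_1>0$ also has conditional size $1/2$. To see this, reflect $\boldsymbol v$ along the component of the first column of $\boldsymbol U$ that is orthogonal to the other columns. This preserves $\boldsymbol V$ and the null distribution, and it changes the sign of $\hat w_1$.

Given $\boldsymbol V$, the estimate $\hat w_1$ is increasing in $(\boldsymbol U^\top\boldsymbol v)_1$. By the Neyman–Pearson lemma, among tests of conditional size $1/2$, the test $\hat w_1>0$ maximizes the rejection probability when $w_1^\star>0$ and minimizes it when $w_1^\star<0$. So the rule never has a higher expected reward than $\boldsymbol x^{\rm PO}$. □
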